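\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\newcommand{\maxsmp}{\textsc{max-smpo}}
\newcommand{\kernel}{\textsc{max-kernel-po}}
\newcommand{\cP}{\mathcal P}
\newcommand{\up}{\operatorname{up}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Which Partial Orders Allow a Ratio Below 2\\ for Maximum Stable Matchings and Matroid Kernels?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With partially ordered preferences, a maximum stable matching or matroid kernel is trivially approximable within a factor of $2$. Csáji, Király and Yokoi achieved $1.5$ for interval orders, and suggested that nontrivial approximation may end with this class. We locate the boundary for both problems, and the two answers differ.

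Say that a poset has \emph{defect} at most $k$ if, among any two elements, one has at most $k$ elements above it that are not above the other. Interval orders are the posets of defect $0$. For stable marriage with orders of any fixed defect, we give a randomized polynomial-time algorithm with a constant ratio below $2$. For every hereditary class of unbounded defect, we show that no such ratio is possible, assuming the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The same dichotomy holds unconditionally for the integrality gap of a natural linear program.

For matroid kernels, interval orders are the exact boundary among hereditary classes closed under ordinal sums. If such a class contains any other poset, then every constant ratio below $2$ is NP-hard, even for graphic matroids.
\end{abstract}

\section{Introduction}

A stable matching can be found even when agents cannot compare all their options: extend each preference order to a total order and run the algorithm of Gale and Shapley \cite{GS}. The outcome is a maximal matching, so it is at least half as large as any stable matching. For preferences with ties, a long line of work improved this factor from $2$ to $1.5$ \cite{McD,Pal,Kir}.

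Csáji, Király and Yokoi \cite{CKY} showed that the factor $1.5$ survives two generalizations at once: ties may be replaced by interval orders, and matchings by common independent sets of two matroids. They also proved that, under the Unique Games Conjecture (UGC), the factor $2$ is optimal for arbitrary partial orders. On this evidence, they suggested that interval orders may be the right limit of nontrivial approximability.

This paper determines the limit. For matroid kernels we confirm the suggestion, among hereditary classes closed under ordinal sums and assuming $\mathrm P\neq\mathrm{NP}$. For stable marriage we show that the limit lies beyond interval orders, and we identify it among all hereditary classes, assuming the Small Set Expansion Hypothesis (SSEH) \cite{RS} and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

\subsection{Basic definitions}

\subsubsection*{Partial orders and their defect.}
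All posets are finite, all orders are strict, and all subposets are induced. A class of posets is \emph{hereditary} if it is closed under isomorphism and taking subposets. The \emph{ordinal sum} of two posets places one entirely above the other. For an element $f$, put $\up(f)=\{e: e\succ f\}$. The \emph{defect} of a poset is
\[
\max_{f,g}\ \min\bigl\{\,|\up(f)\setminus\up(g)|,\ |\up(g)\setminus\up(f)|\,\bigr\}.
\]
The poset $2+2$ consists of two mutually incomparable chains of size two. \emph{Interval orders} are the posets that do not contain it, or equivalently the posets of defect $0$.

If every element is incomparable with at most $k$ others, then the defect is at most $k$. Such orders arise when an agent's ranking is uncertain by a bounded number of places, and $e\succ f$ means that $e$ beats $f$ in every possible scenario. They need not be interval orders.

\subsubsection*{Stable marriage and a linear program.}
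An instance of \maxsmp\ is a bipartite multigraph $G=(U,W;E)$ with a partial order $\succ_v$ on the set $\delta(v)$ of edges at each vertex $v$. A \emph{label} of $v$ is an edge of $\delta(v)$ or the symbol $\bot$, which stands for being unmatched. We write $\up_v$ for $\up$ in the order $\succ_v$, and set $\up_v(\bot)=\delta(v)$. Labels $f$ of $u\in U$ and $g$ of $w\in W$ are \emph{compatible} if $\up_u(f)\cap\up_w(g)=\emptyset$.

A matching $M$ gives each vertex a label $M(v)$. An edge in $\up_u(M(u))\cap\up_w(M(w))$ \emph{blocks} $M$, and $M$ is \emph{stable} if no edge blocks it. The task is to find a largest stable matching.

A fractional matching $x$ defines a distribution $p_v$ on the labels of $v$, by $p_v(e)=x_e$ and $p_v(\bot)=1-x(\delta(v))$. We use the following relaxation, which has polynomial size.
\begin{quote}
(LP)\quad Maximize $x(E)$ over fractional matchings $x$ such that, for all $u\in U$ and $w\in W$, there is a distribution $p_{uw}$ on compatible pairs of labels with marginals $p_u$ and $p_w$.
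\end{quote}
Let $\pi_v(e)$ be the probability that $e\in\up_v(f)$ when $f$ is drawn from $p_v$. Every feasible solution satisfies
\begin{equation}\label{eq:edge}
\pi_u(e)+\pi_w(e)\le 1\qquad\text{for each edge } e=uw .
\end{equation}
In a simple graph, \eqref{eq:edge} is also sufficient for the distributions $p_{uw}$ to exist.

\subsubsection*{Matroid kernels.}
An instance of \kernel\ consists of two matroids on one ground set, each with a partial order. In one of these matroids, an independent set $X$ \emph{dominates} an element $e\notin X$ if $X+e$ contains a circuit and $e$ is above no element of that circuit. A \emph{kernel} is a common independent set that dominates every other element in at least one of the two matroids. The task is to find a largest kernel. Kernels always exist, by a theorem of Fleiner \cite{Fle}, and each one is a $2$-approximation.

\subsection{Our contribution}

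Our main result is a dichotomy for stable marriage.

\begin{theorem}\label{thm:main}
Let $\cP$ be a hereditary class of posets, and consider \maxsmp\ with all orders in $\cP$.
\begin{enumerate}
\item[(a)] If $\cP$ has bounded defect, then for some $\eps>0$ there is a randomized polynomial-time $(2-\eps)$-approximation algorithm, and the integrality gap of \textup{(LP)} is at most $2-\eps$.
\item[(b)] Otherwise the integrality gap is $2$ and, assuming SSEH, approximation within $2-\eps$ is NP-hard for every $\eps>0$. Both statements hold already for simple graphs.
\end{enumerate}
\end{theorem}

The criterion is explicit: a hereditary class has unbounded defect exactly when it contains one of three simple families (Lemma~\ref{lem:ramsey}). Part (a) has the following quantitative form.

\begin{theorem}\label{thm:alg}
For every $k\ge1$ there is an $\eps_k\ge 2^{-O(k^5)}$ with the following property. Given an instance of \maxsmp\ whose orders have defect at most $k$, a randomized algorithm finds a stable matching $M$ such that, with probability at least $1/2$, the optimum of \textup{(LP)} is at most $(2-\eps_k)|M|$. Its running time is $2^{O(k^5)}$ times a polynomial in the input size.
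\end{theorem}

The gain over $2$ is very small, and we have not optimized it. However, no guarantee measured against (LP) can have a gain that is polynomial in $1/k$.

\begin{proposition}\label{prop:gap}
For $s\ge 14$, the integrality gap of \textup{(LP)} on simple graphs with orders of defect at most $s^2$ is at least $2-2^{14-s}$.
\end{proposition}

The integrality gap at defect $k$ is therefore $2-2^{-k^{\Theta(1)}}$ as $k\to\infty$.

In the matroid kernel problem, the orders of all agents on one side are combined into a single order by an ordinal sum \cite{CKY}. It is thus natural to consider classes closed under this operation.

\begin{theorem}\label{thm:kernel}
Let $\cP$ be a hereditary class that is closed under ordinal sums and contains a poset that is not an interval order. For every $\eps>0$, it is NP-hard to approximate \kernel\ within $2-\eps$, even if both orders are in $\cP$ and both matroids are graphic.
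\end{theorem}

If $\cP$ contains only interval orders, the ratio $1.5$ of \cite{CKY} applies. So, for these classes, no approximation threshold lies strictly between $1.5$ and $2$. In the proof of Theorem~\ref{thm:kernel}, every element is incomparable with at most two others. For such orders, stable marriage has a ratio below $2$, while matroid kernels have none unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Section~\ref{sec:tools} provides two tools, and Section~\ref{sec:alg} proves Theorem~\ref{thm:alg}. Section~\ref{sec:hard} proves Theorem~\ref{thm:main}(b) and Proposition~\ref{prop:gap}. Section~\ref{sec:kernel} proves Theorem~\ref{thm:kernel} and can be read on its own.

\subsection{Related work}

The closest work is \cite{CKY}. Its hardness proof uses disjoint unions of two chains, which form one of our three families. That case of the hardness in Theorem~\ref{thm:main}(b) is therefore due to its authors, with parallel edges and under the weaker assumption UGC. Our gadget with two pendant edges per agent follows theirs. A proof of UGC has recently been announced \cite{OAI}, but we do not use it.

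The relaxation studied in \cite{CKY} has gap $2$ on a multigraph with orders of defect $2$, which is why we need the distributions $p_{uw}$. On simple graphs its constraints read $\pi_u(e)+\pi_w(e)+x_e\le1$. These imply \eqref{eq:edge} and hold in our examples, so on simple graphs all our gap statements apply to that relaxation too.

Other extensions of the ratio $1.5$ cover laminar constraints \cite{Yok}, as well as free edges, critical agents and improvement thresholds \cite{Csa}. Smaller ratios are known for ties of bounded size \cite{KPT} and for one-sided ties \cite{IMY,LP}. The last two papers use an LP solution to guide tie-breaking, as we do. Cseh and Juhos \cite{CJ} study the existence of stable matchings under preference relations more general than partial orders.

Our lower bound for stable marriage starts from Manurangsi's hardness result for balanced bicliques \cite{Man}. Dudycz, Manurangsi and Marcinkowski \cite{DMM} used biclique hardness to prove that $1.5$ is optimal for ties under SSEH. Among the standard ideas we borrow are local distributions in the style of Sherali and Adams \cite{SA}, the container method of Kleitman and Winston \cite{KW}, and the greedy sunflower argument of Erdős and Rado \cite{ER}.

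\section{Stable matchings of subgraphs and small vertex covers}\label{sec:tools}

Our first tool is a version of the classical alternating path argument for comparing two markets (cf.\ \cite{GSo}).

\begin{lemma}\label{lem:path}
Suppose that all orders are total. Let $M$ be a stable matching of $G$, and let $A$ be a stable matching of a subgraph $G'$. Let $Y$ be a vertex set containing exactly one end of each edge of $G'$, and let $Y_0$ consist of the vertices of $Y$ covered by $M$ but not by $A$. Then there is an injection $\varphi:Y_0\to Y$ such that, for each $y=\varphi(y_0)$,
\begin{enumerate}
\item $M(y)$ is an edge outside $G'$, and
\item either $y=y_0$, or $y$ is covered by $A$ and prefers $M(y)$ to $A(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Walk along the path of $M\triangle A$ that starts at $y_0$. Suppose that we are at a vertex $y\in Y$ that prefers $M(y)$ to $A(y)$, as $y_0$ does. If $M(y)$ is outside $G'$, stop and set $\varphi(y_0)=y$. Otherwise $M(y)=yw$ does not block $A$, so $w$ has a better edge $A(w)=wy'$, where $y'\in Y$. This edge does not block $M$, so $y'$ prefers $M(y')$ to $A(y')$, and we continue from $y'$.

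The path is finite, so the walk stops. It can be retraced from its last vertex by following $A$ and $M$ alternately. Hence $\varphi$ is injective.
\end{proof}

For the second tool, fix a fractional matching $x$ of value $m$ and a maximum matching of size $\nu\ge m$. Let $V_0$ be the set of the $2\nu$ vertices covered by the latter. A \emph{pair} $(v,f)$ consists of a vertex $v\in V_0$ and a label $f$ of $v$. A vertex set $C$ \emph{spoils} this pair if $v\in C$, and either $f=\bot$ or both ends of $f$ are in $C$.

We show that a small vertex cover spoils few randomly drawn pairs, even if it is chosen after the draw.

\begin{lemma}\label{lem:cover}
Let $D\ge1$, $0<\eta\le1$, $\eps=(\eta/(200D))^{14}$ and $\nu\ge4D/\eta^2$. Let $F_1,F_2,\dots$ be finitely many independent random sets of at most $D$ pairs each, such that
\[
\textstyle\sum_j\Pr[(v,f)\in F_j]\le D\,p_v(f)\qquad\text{for every pair }(v,f).
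\]
With probability at least $1-\eta$, the following holds for all vertex covers $C$ with $|C|\le m+\eps\nu$: at most $\eta\nu$ vertices $v$ have a pair $(v,f)\in\bigcup_jF_j$ spoiled by $C$.
\end{lemma}

\begin{proof}
The vertices outside $V_0$ form an independent set of total $x$-degree at most $\nu$. As long as two of them have $x$-degree at most $1/2$, identify them. This gives a loopless multigraph with $n$ vertices, where $2\nu\le n\le5\nu$, in which $x$ is still a fractional matching. The image of a vertex cover is a vertex cover that is no larger and spoils at least the same pairs. We may therefore work in the new graph.

Let $C$ be a vertex cover with $|C|\le m+\eps\nu$, and let $E[C]$ be the set of edges inside it. Summing $x(\delta(v))+p_v(\bot)=1$ over $v\in C$ gives
\begin{equation}\label{eq:excess}
x(E[C])+\sum_{v\in C}p_v(\bot)=|C|-m\le\eps\nu .
\end{equation}
Put $\beta=(\eta/(200D))^2$, so that $\eps=\beta^7$. An edge is \emph{thin} if the edges between its two ends have total $x$-weight less than $\beta^6$. A pair $(v,f)$ is thin if $f$ is a thin edge, or if $f=\bot$ and $p_v(\bot)<\beta^6$. By \eqref{eq:excess}, at most $2\beta\nu$ vertices have a spoiled pair that is not thin.

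To handle thin pairs, we enclose $C$ in a set with a short description. Let $y(v,S)$ be the weight of the thin edges between $v$ and $S$. Put each vertex of $C$ into $S$ independently with probability $\beta^2$. Then $\hat y(v)=y(v,S)/\beta^2$ has mean $y(v,C)$ and variance at most $\beta^4$. Hence some $S$ satisfies
\[
|S|+\sum_v|\hat y(v)-y(v,C)|\le2\beta^2n .
\]
Let $P=\{v:\hat y(v)\le\beta\}$, a set determined by $S$. Every edge has an end in $C$, so the thin edges inside $P$ have weight at most $\sum_{v\in P}y(v,C)\le3\beta n$. By \eqref{eq:excess},
\[
|C\setminus P|\le\frac1\beta\sum_{v\in C}\hat y(v)\le\frac{2\eps\nu+2\beta^2n}{\beta}\le3\beta n .
\]
Thus the thin edges inside $C'=P\cup C$ have weight at most $6\beta n$. The sum of $p_v(f)$ over the thin pairs spoiled by $C'$ is then at most $13\beta n\le65\beta\nu$. Since $C'$ is determined by $S$ and $C\setminus P$, the number of sets $C'$ that arise is at most
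\[
\bigl(\mathrm e/(3\beta)\bigr)^{6\beta n}\le\exp(30\sqrt\beta\,\nu)\le\exp\bigl(\eta\nu/(4D)\bigr).
\]

Fix one such $C'$ and put $a=\eta\nu/(2D)$. The number of sets $F_j$ that contain a thin pair spoiled by $C'$ is a sum of independent indicators with mean at most $65D\beta\nu\le a/\mathrm e^2$. By the Chernoff bound, it reaches $a$ with probability at most $\mathrm e^{-a}$. The probability that this happens for some $C'$ is at most $\exp(-\eta\nu/(4D))\le\eta$. Otherwise, for every $C$, at most $2\beta\nu+Da\le\eta\nu$ vertices have a spoiled pair in $\bigcup_jF_j$.
\end{proof}

\section{Stable marriage algorithm with bounded defect}\label{sec:alg}

We now prove Theorem~\ref{thm:alg}. The algorithm gives each vertex a label, breaks ties so that this label is as high as possible, and runs the Gale--Shapley algorithm. If the result has only about half the LP value, then Lemma~\ref{lem:cover} forces almost every covered vertex to be matched strictly above its label. We arrange that, for many edges of a maximum matching, neither end can be matched in this way. This contradicts maximality.

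Bounded defect allows us to protect such an edge by changing the labels of a bounded number of other vertices, called its helpers. The difficulty is that a helper's new label may threaten arbitrarily many other protected edges. We therefore prepare many edges but activate the helpers of only a small random fraction. The inactive edges then absorb most of the damage.

\subsection{Description of the algorithm}

We use the constants
\begin{gather*}
K=769k^2,\quad d=2K+2,\quad c=2^{-7}4^{-384k},\quad B=48d^2+1,\quad \eta=\frac{c}{32B(1+dB)^d},\\
R=\lceil4\eta^{-K}\rceil,\quad \tau=\frac1{1000KR^2},\quad \Lambda=\frac K{\tau\eta},\quad D=R(16+\Lambda),\quad \eps=\Bigl(\frac{\eta}{200D}\Bigr)^{14}.
\end{gather*}
All of them, and their reciprocals, are at most $2^{O(k^5)}$. We may assume that $E\ne\emptyset$. We may also assume that the maximum matching size $\nu$ is at least $4D/\eta^2$: otherwise take enough disjoint copies of the instance, and at the end keep the copy with the largest matching.

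Let $x$ be an optimal solution of (LP), of value $m$. Fix a maximum matching, with vertex set $V_0$. We call its edges \emph{sites}, and the two ends of a site \emph{mates}.

For $v\in V_0$, arrange the labels of $v$ along $[0,1]$ in nondecreasing order of $|\up_v(f)|$, giving $f$ an interval of length $p_v(f)$. Let $\ell_v(t)$ be the label at the point $t$. The bound on the defect is used only through the inequality
\begin{equation}\label{eq:defect}
|\up_v(\ell_v(s))\setminus\up_v(\ell_v(t))|\le k\qquad\text{for } s\le t .
\end{equation}
One run of the algorithm has four steps. A run that gives up returns an arbitrary stable matching.

\paragraph{Step 1: base labels.}
For each $v\in V_0$, draw $t_v$ independently and uniformly from $[0,1/4]$, and put $b_v=\ell_v(t_v)$. An edge between two vertices $u,w\in V_0$ that are not mates is a \emph{conflict} if it lies in $\up_u(b_u)\cap\up_w(b_w)$. Obtain $T_v$ from $\up_v(b_v)$ by deleting the conflicts and all edges below them in $\succ_v$. The set $T_v$ is upward closed.

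A site is \emph{good} if both its vertices $v$ satisfy $t_v\in[1/16,1/8]$ and $|\up_v(b_v)\setminus T_v|\le K-k$. Give up if fewer than $c\nu$ sites are good.

\paragraph{Step 2: plans.}
A random \emph{plan} for a vertex $v$ of a good site is drawn as follows. Choose $s$ uniformly from $[0,1/16]$, and give $v$ the label $f=\ell_v(s)$. The \emph{helpers} are the vertices of $V_0$, other than the mate of $v$, that are joined to $v$ by an edge of $\up_v(f)\setminus T_v$. By \eqref{eq:defect}, there are at most $K$ helpers. Give each helper $w$ a label drawn from $p_{vw}$ conditioned on $f$. This label is compatible with $f$. As $f$ is drawn with probability at most $16p_v(f)$, we have
\begin{equation}\label{eq:plan}
\Pr[\,w\text{ is a helper and receives the label }g\,]\le16\,p_w(g).
\end{equation}

The \emph{load} of $(w,g)$ is the sum of the left side of \eqref{eq:plan} over all vertices $v$ of good sites. The label $g$ of $w$ is \emph{heavy} if this load exceeds $\Lambda p_w(g)$. Let $z_w$ be the total $p_w$-probability of the heavy labels of $w$. Form a set $H_0$ from all $w\in V_0$ with $z_w>\tau$, and add every other vertex of $V_0$ independently with probability $\eta$.

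Independently of $H_0$, draw $R$ independent plans for each vertex of each good site. A plan is \emph{usable} if all its helpers with heavy labels are in $H_0$. A good site is \emph{ready} if both its vertices have a usable plan, and we then fix one for each. Give up if $|H_0|>16\eta\nu$ or fewer than $c\nu/2$ sites are ready.

\paragraph{Step 3: making the plans disjoint.}
For a ready site $i$, let $S_i$ consist of its two vertices and their helpers, so that $|S_i|\le d$. Start with $H=H_0$ and $h=16\eta\nu$. Choose a maximal family $I$ of ready sites whose sets $S_i\setminus H$ are pairwise disjoint. If $|I|<Bh$, add $\bigcup_{i\in I}S_i$ to $H$, multiply $h$ by $1+dB$, and choose $I$ again.

The inequality $|H|\le h$ is preserved. By maximality, each enlargement of $H$ shrinks every nonempty set $S_i\setminus H$. After $d$ enlargements, $I$ would contain all ready sites and $Bh$ would equal $c\nu/2$. So the process stops by then. When it stops, remove from $I$ the sites that have a vertex in $H$. We obtain
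\begin{equation}\label{eq:I}
|I|\ge48d^2h,\qquad |H|\le h,\qquad 16\eta\nu\le h .
\end{equation}

Let $Y$ be the set of vertices of the sites in $I$, and let $Z_i$ be the set of helpers of site $i$ outside $H$. The sets $Y$ and $Z_i$ $(i\in I)$ are pairwise disjoint. The two plans of one site have their helpers on opposite sides of $G$. Hence the fixed plans specify a unique label $f_v$ for each $v\in Y\cup\bigcup_{i\in I}Z_i$. For $v\in Z_i$ this label is not heavy.

\paragraph{Step 4: activation and tie-breaking.}
Choose $J\subseteq I$ uniformly among the sets of size $\lceil|I|/(2d^2)\rceil$, and write $Z_J=\bigcup_{i\in J}Z_i$. The final label of $v\in V_0$ is
\[
a_v=\begin{cases}f_v&\text{if }v\in Y\cup Z_J,\\ b_v&\text{otherwise.}\end{cases}
\]
Extend $\succ_v$ to a total order in which the edges preferred to $a_v$ are exactly those of $\up_v(a_v)$. For $v\in Y$, require also that the upward closed set $T'_v=T_v\cap\up_v(f_v)$ comes first. These extensions are fixed for both possible values of $a_v$ before $J$ is drawn. Outside $V_0$, use arbitrary extensions. The notation $\up_v$ continues to refer to the original orders.

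Return a stable matching $M$ for the total orders. It is also stable for the original ones.

\subsection{Proof of $(2-\eps)$-approximation}

\begin{lemma}\label{lem:good}
With probability at least $c$, at least $c\nu$ sites are good.
\end{lemma}

\begin{proof}
We first count conflicts. Suppose that $e\in\up_v(b_v)$ and $\pi_v(e)\le1/2$. The values $s\in[1/4,1]$ with $e\notin\up_v(\ell_v(s))$ have measure at least $1/4$. Integrating \eqref{eq:defect} over $[1/4,1]$ shows that $v$ has at most $3k$ such edges. By \eqref{eq:edge}, every conflict is such an edge at one of its ends. So there are always at most $6k\nu$ conflicts.

Fix a site, and fix the values $t_v$ of its two vertices in $[1/16,1/8]$. Every other vertex $w\in V_0$ lies opposite to exactly one vertex $v$ of the site. Say that $w$ \emph{meets} the site if a conflict joins $w$ to $v$. Call $w$ \emph{harmful} if these conflicts, together with the edges below them in $\succ_v$, include more than $k$ edges of $\up_v(b_v)$. Both events depend only on $t_w$.

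We claim that $w$ is harmful with probability at most $1/2$. Using $p_{vw}$, construct jointly distributed variables $s,t$, each uniform on $[0,1]$, such that $\ell_v(s)$ and $\ell_w(t)$ are compatible. The upward closed set $\up_v(\ell_v(s))$ contains no edge of $\up_v(b_v)\cap\up_w(\ell_w(t))$, and hence no edge below such an edge. If $s\ge1/8$, then by \eqref{eq:defect} it contains all but $k$ edges of $\up_v(b_v)$, so the value $t_w=t$ is not harmful. The harmful values thus have measure at most $1/8$ in $[0,1]$, which proves the claim.

Let $\lambda$ be the expected number of vertices that meet the site, given the two fixed values. A harmful vertex meets the site, and $1-q\ge4^{-q}$ for $0\le q\le1/2$. By independence, no vertex is harmful with probability at least $4^{-\lambda}$. Conditioning on this event does not increase the probability that any given $w$ meets the site. So if $\lambda\le384k$, then with probability at least $\frac12 4^{-384k}$ no vertex is harmful and at most $768k$ vertices meet the site. In that case the site is good, since $768k^2\le K-k$.

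Finally, choose the site uniformly at random. On average at most $12k$ conflicts touch it. Its two values fall in $[1/16,1/8]$ with probability $1/16$. Given this event, $\lambda$ has mean at most $192k$, so $\lambda\le384k$ with probability at least $1/2$. The expected fraction of good sites is therefore at least $2^{-6}4^{-384k}=2c$. As this fraction is at most $1$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:ready}
With probability at least $c/4$, the algorithm does not give up and the following holds for every choice of $J$: each vertex cover of size at most $m+\eps\nu$ spoils at most $2\eta\nu$ of the pairs $(v,a_v)$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:cover} applies to the sets $\{(v,b_v)\}$, because $\Pr[b_v=f]\le4p_v(f)$. With probability at least $c-\eta\ge c/2$, its conclusion holds and Step~1 does not give up. Fix such an outcome of Step~1.

The total load is at most $2K\nu$, so $\sum_wz_w\le2K\nu/\Lambda$. The expected size of $H_0$ is thus at most $2K\nu/(\Lambda\tau)+2\eta\nu=4\eta\nu$. Hence $|H_0|>16\eta\nu$ with probability at most $1/4$.

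Consider the $R$ plans of one vertex. By \eqref{eq:plan}, a vertex $w$ with $z_w\le\tau$ is a helper with a heavy label in a given plan with probability at most $16\tau$. The probability that some such $w$ plays this role in two of the plans is at most $16\tau KR^2=0.016$. If none does, then over the choice of $H_0$ the plans are usable independently, each with probability at least $\eta^K$. So the vertex has no usable plan with probability at most $0.016+\mathrm e^{-4}<1/25$. By Markov's inequality, more than half of the good sites fail to be ready with probability at most $4/25$.

For each plan drawn, form the set consisting of the pair of its own vertex and the pairs of its helpers whose labels are not heavy. These sets are independent and have size at most $K+1\le D$. The expected number of them that contain $(v,f)$ is at most $R(16+\Lambda)p_v(f)=Dp_v(f)$. The conclusion of Lemma~\ref{lem:cover} therefore fails for them with probability at most $\eta$.

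The three failure probabilities sum to less than $1/2$. Every pair $(v,a_v)$ belongs to one of the two collections to which we applied Lemma~\ref{lem:cover}, so the lemma follows.
\end{proof}

We next measure the damage caused by active helpers. For any $J\subseteq I$, let $G_J$ consist of the edges $wy$ with $w\in Z_J$ and $y\in Y$ that lie in $\up_w(f_w)\cap T'_y$. Give its vertices the total orders fixed for the labels $f_v$. Fix a stable matching $A_J$ of $G_J$, and let $Y_J$ be the set of vertices of $Y$ that it covers. A site $i\in J$ is \emph{clear} if neither of its vertices is in $Y_J$.

\begin{lemma}\label{lem:clear}
With probability at least $1/5$ over the choice of $J$, at least $4h$ sites of $J$ are clear.
\end{lemma}

\begin{proof}
Put $j=\lceil|I|/(2d^2)\rceil$. Fix a set $J'\subseteq I$ of size $j-1$, and let $i\in I\setminus J'$. All edges of $G_{J'+i}$ outside $G_{J'}$ have an end in $Z_i$. Lemma~\ref{lem:path}, applied to these two graphs, gives
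\[
|Y_{J'+i}\setminus Y_{J'}|\le|Z_i|\le2K .
\]

Suppose that a vertex $y$ of site $i$ lies in $Y_{J'+i}\setminus Y_{J'}$. The labels of its helpers are compatible with $f_y$, so $G_{J'+i}$ has no edge between $y$ and $Z_i$. Hence $A_{J'+i}$ matches $y$ to some $w\in Z_{J'}$. Rank the neighbours of $w$ in $G_{J'}$ by their best edges to $w$. By stability, all neighbours ranked before $y$ are in $Y_{J'+i}$. It follows that $y$ is among the first $2K$ neighbours of $w$ outside $Y_{J'}$.

These neighbours do not depend on $i$. The number of sites $i$ that are not clear in $J'+i$ is therefore at most
\[
|Y_{J'}|+2K|Z_{J'}|\le(2K+1)\,2K\,(j-1)\le|I|/2 .
\]
Since $|I\setminus J'|\ge3|I|/4$, a random member of the random set $J$ is clear with probability at least $1/3$. So, with probability at least $1/5$, at least $j/6$ sites of $J$ are clear. By \eqref{eq:I}, $j/6\ge4h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
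The events of Lemmas~\ref{lem:ready} and~\ref{lem:clear} occur together with probability at least $c/20$. We show that they imply $2|M|>m+\eps\nu$.

Suppose not. As $M$ is maximal, its vertex set $C$ is a vertex cover, and $|C|\le m+\eps\nu$. Call an edge of $M$ \emph{exceptional} if
\begin{enumerate}
\item[(i)] it has an end outside $V_0$ or joins two mates, or
\item[(ii)] it has an end in $H$, or
\item[(iii)] it has an end $v\in V_0$ such that $C$ spoils $(v,a_v)$.
\end{enumerate}
Every site has a vertex in $C$, so at most $|C|-\nu\le\eps\nu\le\eta\nu$ edges satisfy (i). In total, at most $h+3\eta\nu<2h$ edges are exceptional.

Let $v$ be an end of a nonexceptional edge $e\in M$. Then $a_v$ is an edge whose other end is uncovered. It does not block $M$ under the total orders, so
\begin{equation}\label{eq:above}
e\in\up_v(a_v).
\end{equation}

Choose a vertex $y_0\in C$ in each clear site, and apply Lemma~\ref{lem:path} with $G'=G_J$ and $A=A_J$. This gives at least $4h$ distinct vertices $y=\varphi(y_0)$. We claim that the edge $e=M(y)=yw$ is exceptional for each of them. Assume that it is not, so that $e\in\up_y(f_y)\cap\up_w(a_w)$ by \eqref{eq:above}.

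We first show that $e\in T'_y$. If $y\neq y_0$, then $y$ prefers $e$ to the edge $A_J(y)\in T'_y$, and $T'_y$ comes first in its order. If $y=y_0$ and $e\notin T_y$, then $w$ is a helper of $y$ outside $H$. As the site of $y$ is in $J$, the label $a_w=f_w$ is then compatible with $f_y$, which is impossible.

Since $e\in T_y\subseteq\up_y(b_y)$ and $T_y$ contains no conflict, we get $e\notin\up_w(b_w)$. Thus $a_w\neq b_w$, and $w\in Y\cup Z_J$. If $w\in Y$, then $e\in\up_w(f_w)\setminus T_w$, so $y$ is a helper of $w$ outside $H$. This contradicts the disjointness obtained in Step~3. If $w\in Z_J$, then $e$ is an edge of $G_J$, contrary to Lemma~\ref{lem:path}. The claim follows.

An edge has two ends, so the claim gives at least $2h$ exceptional edges, a contradiction. Hence $2|M|>(1+\eps)m$, and so $m\le(2-\eps)|M|$. The best of $\lceil20/c\rceil$ independent runs has this property with probability at least $1/2$. The running time is as stated, by the bounds on the constants.
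\end{proof}

\section{Inapproximability with unbounded defect}\label{sec:hard}

\subsection{Structural observations}

Consider posets made of two mutually incomparable parts, each consisting of a least element and a possibly empty set above it. Require these two sets to be both chains, both antichains, or one of each. This defines three hereditary families, which we call \emph{basic}.

\begin{lemma}\label{lem:ramsey}
A hereditary class has unbounded defect if and only if it contains a basic family.
\end{lemma}

\begin{proof}
The two least elements show that each basic family has unbounded defect. Conversely, let $t\ge1$, and suppose that $A_1=\up(f)\setminus\up(g)$ and $A_2=\up(g)\setminus\up(f)$ both have at least $t^2$ elements. By transitivity, every element of $A_1+f$ is incomparable with every element of $A_2+g$. Each $A_i$ contains a chain or an antichain of size $t$. One of the three combinations occurs for infinitely many $t$, and by heredity the class contains the whole corresponding family.
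\end{proof}

Interval orders thus remain the boundary when only one poset is forbidden.

\begin{corollary}
The posets that do not contain a given poset $Q$ have bounded defect if and only if $Q$ is a subposet of $2+2$.
\end{corollary}

\begin{proof}
If the defect is bounded, then $Q$ belongs to every basic family. So it is a union of two mutually incomparable chains and has no chain of size three. Conversely, forbidding a subposet of $2+2$ leaves only interval orders.
\end{proof}

Fix a basic family. A \emph{typed graph} is a simple bipartite graph with classes $U',W'$ of equal size $n$, in which every edge has a type $(i,j)\in\{1,2\}^2$. It is \emph{$\alpha$-mixing} if any two sets $X\subseteq U'$ and $X'\subseteq W'$ of size at least $\alpha n$ are joined by edges of all four types.

We turn a typed graph into an instance as follows. Attach to each vertex $v$ two edges $h_v^1,h_v^2$ that lead to new leaves. Place an edge $uw$ of type $(i,j)$ above $h_u^i$ at $u$ and above $h_w^j$ at $w$. Order the edges above each $h_v^i$ as a chain or an antichain, as the basic family prescribes. All orders of the instance then belong to that family.

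\begin{lemma}\label{lem:typed}
\textup{(a)} If the typed graph is $\alpha$-mixing, every stable matching has size at most $(1+2\alpha)n$.

\textup{(b)} Suppose that all but $r$ vertices $v\in U'\cup W'$ have a value $\sigma(v)\in\{1,2\}$, and that no edge $uw$ between two such vertices has type $(\sigma(u),\sigma(w))$. Then some stable matching has size at least $2n-r$.
\end{lemma}

\begin{proof}
A stable matching covers $U'\cup W'$, since otherwise a leaf edge blocks it. If it has $n-t$ typed edges, then it matches $t$ vertices of each class to leaves, and its size is $n+t$.

(a) If $t\ge2\alpha n$, then for some $i,j$ at least $\alpha n$ vertices $u\in U'$ use $h_u^i$, and at least $\alpha n$ vertices $w\in W'$ use $h_w^j$. An edge of type $(i,j)$ between them blocks the matching.

(b) Give the value $1$ to the remaining $r$ vertices. Extend each order so that the edges preferred to $h_v^{\sigma(v)}$ remain exactly those above it, and take a stable matching. Each of its typed edges $uw$ has type $(\sigma(u),\sigma(w))$, since otherwise $h_u^{\sigma(u)}$ or $h_w^{\sigma(w)}$ blocks. So it has at most $r$ typed edges.
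\end{proof}

\begin{example}\label{ex:random}
Give the edges of $K_{n,n}$ independent uniform types. The result fails to be $\alpha$-mixing with probability at most $4\cdot4^n(3/4)^{\alpha^2n^2}$, which tends to $0$. The vector with value $1/2$ on all leaf edges and $0$ elsewhere satisfies \eqref{eq:edge} and has value $2n$. By Lemma~\ref{lem:typed}(a), the integrality gap for each basic family is at least $2$. It is at most $2$ because stable matchings are maximal.
\end{example}

Orders with many minimal elements give a gap that approaches $2$ much faster in terms of the defect.

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Put $k=s^2$ and $b=2^{s-12}$, and take classes $U',W'$ of large size $n$. Each of their vertices \emph{sends} $b$ \emph{branches} of $k+1$ edges each, numbered by positions $1,\dots,k+1$. The first $k$ edges of a branch are \emph{received} by independent uniform vertices of the opposite class. In $b-1$ of the branches, the last edge goes to a new leaf. In the remaining branch it goes to the opposite class, in such a way that these edges form two disjoint perfect matchings, one sent by each class.

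A vertex orders its received edges in a chain, with larger positions first. Below this chain it places its branches as mutually incomparable chains, with smaller positions first. The defect is at most $k$.

Give weight $q=1/(b+1)$ to every edge of position $k+1$, and weight $0$ to the others. This saturates $U'\cup W'$. Every edge has $\pi\le q$ at its sender and $\pi=1-q$ at its receiver, so \eqref{eq:edge} holds. The value is $2n(1-q)$.

Divide the positions $1,\dots,k$ into $s$ consecutive blocks of length $s$. We need the following property.
\begin{quote}
For every block and every subset $X$ of one class with $|X|\le n/2$, at most $|X|/2$ vertices have a branch whose edges in this block are all received by $X$.
\end{quote}
For a given block, class and size $t=|X|\ge1$, put $a=\lfloor t/2\rfloor+1$. The property fails with probability at most
\[
\binom nt\binom na\bigl(b(t/n)^s\bigr)^a\le\bigl(2\mathrm e^3b\,(t/n)^{s-3}\bigr)^a\le(t/n)^{t/2}.
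\]
The sum over $1\le t\le n/2$ tends to $0$. The number of pairs of parallel edges is asymptotically Poisson with constant mean, so the graph is simple with probability bounded away from $0$. Fix a simple graph with the property.

A stable matching $M$ has at most $n$ edges between $U'$ and $W'$. So in one class, say $W'$, at most $n/2$ vertices are matched by received edges. For $0\le r\le s$, let $X_r$ be the set of vertices of $W'$ matched by a received edge of position greater than $rs$. Define $R_r\subseteq U'$ in the same way with sent edges. Then $|X_0|\le n/2$ and $|X_r|\le|R_r|$.

For $r\ge1$, a vertex of $R_r$ prefers all edges in block $r$ of its branch to its edge in $M$. As none of them blocks, their receivers are in $X_{r-1}$. By induction, $|R_r|\le|X_{r-1}|/2\le2^{-r-1}n$. All vertices of $U'$ that are matched to leaves lie in $R_s$, so $|M|\le(1+2^{-s})n$. The gap is at least $2(1-q)/(1+2^{-s})\ge2-2^{14-s}$.
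\end{proof}

\subsection{SSEH-hardness of $(2-\eps)$-approximation}

We use SSEH only through the following result, stated here for the bipartite complement.

\begin{theorem}[Manurangsi {\cite[Lemma 9]{Man}}]\label{thm:biclique}
Assume SSEH and let $\gamma>0$. Given a bipartite graph $\Gamma$ with $N$ vertices in each class, it is NP-hard to distinguish the following cases.
\begin{description}
\item[Yes:] Some two sets of size at least $(1/2-\gamma)N$, one in each class, have no edge between them.
\item[No:] Any two sets of size at least $\gamma N$, one in each class, have an edge between them.
\end{description}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By Lemma~\ref{lem:ramsey}, $\cP$ contains a basic family, and Example~\ref{ex:random} gives the integrality gap. For hardness, we turn $\Gamma$ into a typed graph. Fix a large integer $r$, and then a small $\gamma>0$.

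Compute a maximum matching of $\Gamma$. If it misses at least $\gamma N$ vertices of each class, we are in the Yes case and can answer directly. Otherwise identify both classes with $[N]=\{1,\dots,N\}$ so that matched vertices have equal indices. Write $a\to a'$ if $a$ in the first class is adjacent to $a'$ in the second. For tuples, this notation is meant coordinatewise.

Fix a $\gamma$-mixing typing of $K_{q,q}$, where $q$ depends only on $\gamma$ (Example~\ref{ex:random}). Let $U'$ and $W'$ be copies of $[q]\times[N]^r\times[N]^r$, of size $n=qN^{2r}$. Join $u=(u^0,u^1,u^2)$ to $w=(w^0,w^1,w^2)$ by an edge of type $(i,j)$ if
\[
u^0w^0\text{ has type }(i,j),\qquad u^i\to w^{3-j},\qquad w^j\to u^{3-i}.
\]
The first condition ensures that the graph is simple.

\begin{claim}
In the No case, the typed graph is $(2r+1)\gamma$-mixing.
\end{claim}
\begin{proof}
After a permutation of coordinates, the edges of one type form a product of $2r+1$ relations, each of which joins any two sets of density at least $\gamma$. We show by induction that a product of $t$ such relations joins any two sets of density at least $t\gamma$. For $t\ge2$, in each of the two sets at least a $\gamma$ fraction of the first coordinates have a fibre of density at least $(t-1)\gamma$. Choose two such first coordinates that are related, and apply induction to their fibres.
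\end{proof}

\begin{claim}
In the Yes case, some stable matching has size at least $2n(1-8r\gamma-r^{-1/2})$.
\end{claim}
\begin{proof}
Take sets $X,X'\subseteq[N]$ of equal size at least $(1/2-\gamma)N$, with no arrow from $X$ to $X'$. Every matched index $a$ has $a\to a$, so $|X\cap X'|\le\gamma N$. Put $\phi=1$ on $X\setminus X'$ and $\phi=0$ on $X'\setminus X$. These two sets have equal size, and $\phi$ is undefined on at most $4\gamma N$ indices. Where $\phi$ is defined, $a\to a'$ implies $\phi(a)\le\phi(a')$. Extend $\phi$ to tuples by summing.

Set $\sigma(v)=i$ if $\phi(v^1)$ and $\phi(v^2)$ are defined and $\phi(v^i)>\phi(v^{3-i})$. The fraction of vertices without a value is at most $8r\gamma+\binom{2r}r4^{-r}\le8r\gamma+r^{-1/2}$. An edge $uw$ of type $(i,j)=(\sigma(u),\sigma(w))$ would give
\[
\phi(u^i)\le\phi(w^{3-j})<\phi(w^j)\le\phi(u^{3-i})<\phi(u^i),
\]
which is impossible. Now apply Lemma~\ref{lem:typed}(b).
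\end{proof}

In the No case, Lemma~\ref{lem:typed}(a) bounds the optimum by $(1+(4r+2)\gamma)n$. For suitable $r$ and $\gamma$, the ratio between the two cases exceeds $2-\eps$.
\end{proof}

\section{Inapproximability of matroid kernels beyond interval orders}\label{sec:kernel}

With matroids, the poset $2+2$ can pass a loss from one agent to the next without weakening it. A single element can then decide whether a long sequence of agents contributes one or two elements each.

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
We describe agents on two sides. Every element belongs to one agent on each side, and every agent has a graphic matroid and an order on its elements. On each side, we take the direct sum of the matroids and an ordinal sum of the orders. Circuits lie within single agents, so domination can be checked agent by agent. All our orders are ordinal sums of subposets of $2+2$, and hence belong to $\cP$.

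We reduce from satisfiability. Let $\Phi$ be a CNF formula with clauses $C_1,\dots,C_\mu$, in which every variable occurs with both signs.

\paragraph{The formula gadget.}
This part adapts the reduction for paths avoiding forbidden pairs \cite{GMO}. Build a multigraph $\Gamma$ from vertices $z_0,\dots,z_\mu$ as follows. For each occurrence $o$ of a literal in $C_j$, add a path $P_o$ from $z_{j-1}$ to $z_j$ with new internal vertices. The path has one edge $e_{o,o'}$ for each occurrence $o'$ of the opposite literal. Finally, add an edge $t=z_0z_\mu$.

Agent $v_0$ has the graphic matroid of $\Gamma$ and a total order in which $t$ is last. On the other side, each pair $\{e_{o,o'},e_{o',o}\}$ belongs to an agent for which its two elements are parallel and incomparable.

\paragraph{The sequence.}
Put $L=\lceil2|E(\Gamma)|/\eps\rceil$. Add agents $v_1,\dots,v_L$ so that $v_0,v_1,\dots,v_L$ alternate between the sides. Agent $v_i$ has four new elements $a_i,b_i,f_i,g_i$ and the set $T_i$, where $T_1=\{t\}$ and $T_{i+1}=\{a_i,b_i\}$. Its matroid is that of a triangle with the three parallel classes
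\[
T_i,\qquad\{a_i,g_i\},\qquad\{b_i,f_i\}.
\]
Its order has $T_i$ as a chain on top. Below this chain, the only relations are $a_i\succ f_i$ and $b_i\succ g_i$. Each element $f_i$, $g_i$, $a_L$ and $b_L$ gets a second agent of its own with a free matroid, where it is never dominated.

Observe that if a common independent set avoids $T_i$, then it dominates no element of $T_i$ at $v_i$. Indeed, these elements are not loops and lie above all other elements of $v_i$.

\begin{claim}\label{cl:cascade}
A kernel $X$ that meets $T_i$ contains exactly one of $a_i,b_i$, and neither $f_i$ nor $g_i$.
\end{claim}
\begin{proof}
The matroid of $v_i$ has rank two, so $X$ contains at most one of the four elements. Suppose that it contains neither $a_i$ nor $b_i$. Then neither is dominated at its other agent, so both must be dominated at $v_i$. This requires $X$ to have rank two at $v_i$, so it contains $f_i$ or $g_i$. If $f_i\in X$, then the circuit of $a_i$ contains $f_i\prec a_i$. If $g_i\in X$, then the circuit of $b_i$ contains $g_i\prec b_i$. Both cases contradict domination.
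\end{proof}

Suppose that $\Phi$ is unsatisfiable, and let $X$ be a kernel. If $t\notin X$, then $t$ is dominated at $v_0$, so $X$ contains a path from $z_0$ to $z_\mu$. This path consists of one $P_o$ for each clause. No two of the chosen occurrences are opposite, since $X$ has at most one element of each pair. They give a satisfying assignment, which is impossible. Hence $t\in X$. By Claim~\ref{cl:cascade} and induction, $|X|\le|E(\Gamma)|+L$.

Suppose now that $\Phi$ has a satisfying assignment, and let $F$ be the union of the paths $P_o$ of all true occurrences. It connects $z_0$ to $z_\mu$ and has exactly one element of each pair. Restrict the instance to $E(\Gamma)-t$, and order each pair in favour of its element of $F$. By Fleiner's theorem \cite{Fle}, the restricted instance has a kernel $X_0$. It remains a kernel when the pairs are made incomparable again.

With the pairs ordered, an element of $F\setminus X_0$ is not dominated at the agent of its pair, so it is spanned by $X_0$ in $\Gamma$. Therefore $X_0$ spans $t$, and dominates it at $v_0$. Now put
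\[
X=X_0\cup\{f_i,g_i:1\le i\le L\}.
\]
At $v_i$, the circuits of $a_i$ and $b_i$ are $\{a_i,g_i\}$ and $\{b_i,f_i\}$. Each consists of two incomparable elements, so $a_i$ and $b_i$ are dominated. Thus $X$ is a kernel of size at least $2L$.

Since $2L/(L+|E(\Gamma)|)>2-\eps$, a $(2-\eps)$-approximation would decide whether $\Phi$ is satisfiable.
\end{proof}

\begin{remark}
Every stable matching is stable for some total extensions of the orders, which is why tie-breaking can succeed in Section~\ref{sec:alg}. The large kernel above is not a kernel for any total extensions, as that would require $a_i\succ f_i\succ b_i\succ g_i\succ a_i$.
\end{remark}

\end{document}
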